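\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\diag}{diag}

\title{The Exact Weights of a Smooth, Adam-Trained Transformer Generically Determine Its Training Data Without the Initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Graph metanetworks have been trained to predict, from the weights of a language model, what it was trained on and whether it was fine-tuned. Such an auditor never sees the random initialization, so it is unclear whether the weights determine the answers. We prove that they do, in exact real arithmetic. We consider decoder-only transformers of any depth and any width $d\ge2$, with smooth activations and learned positions. The final normalization shift starts at zero, and the random weights have a density. Training follows an unknown member of a countable family of recipes with bounded, analytic, semialgebraic updates. Examples are AdamW with $\epsilon$ under the square root, frozen matrices, and merged LoRA stages. If the base learning rate is known and avoids a countable set, the final weights almost surely determine every minibatch, the order of the minibatches, and which value, output and feed-forward matrices each step trained. The number of steps is arbitrary. The permutation-invariant graph GMT-P keeps all of this information, up to a relabeling of the vocabulary. The general-linear-invariant graph GMT-GL can lose it. When only the final shift has a fixed initial value, and under mild dimension conditions, a sufficiently small fine-tuning of any Adam run with at least two steps is almost invisible in GMT-GL. The results concern identifiability and give no efficient decoder.
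\end{abstract}

\section{Introduction}
Open-weight language models are usually released without their training logs. Wolanowsky, Bar-Shalom, Frasca and Maron \cite{gmt} proposed to audit them with \emph{graph metanetworks}, which read the weights as an attributed graph. They gave two constructions. GMT-P forgets the permutation symmetries of a language model, including the names of its tokens. GMT-GL also forgets the choice of basis inside each attention head. Their experiments predict the training-corpus mixture, detect fine-tuning, and locate the modified weights.

These tasks raise a question that precedes the design of any metanetwork: \emph{is the answer determined by the weights?} An auditor who knows the initialization can replay a candidate run and compare the outcomes. An auditor who holds only the released checkpoint cannot. The initialization has almost as many degrees of freedom as the checkpoint, and one might expect any change of data to be compensated by some change of initialization.

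\textbf{Our approach.} The normalization parameters of a language model are not initialized at random. In particular, the final shift starts at zero. The checkpoints that a given training recipe can reach therefore form a set of positive codimension. We prove that these sets are essentially disjoint for different training histories. One fixed vector of $d$ numbers suffices, however long the runs are.

The difficulty is that training is not an invertible map. Two such sets might overlap at a realistic learning rate, far from any regime that can be computed. We use the Ax--Schanuel theorem to replace the exponentials in both runs by variables, which makes the problem semialgebraic. A parity argument then shows that an overlap anywhere extends everywhere, and in particular to infinitesimal learning rates. There, the predicted distribution of each training example can be varied independently, and the two runs can be matched example by example.

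\textbf{Contributions.} For the smooth models and bounded optimizers of Section~\ref{sec:setup}, in exact arithmetic and at a known generic base learning rate, we prove the following.
(i) Almost no checkpoint of one training history can be produced by another history, even from an adversarially chosen initialization with the same fixed normalization values (Theorem~\ref{thm:main}).
(ii) Within a countable family of recipes, the GMT-P graph determines the history up to token relabeling. For a finite family, message passing reads it with arbitrarily small error (Theorem~\ref{thm:audit}).
(iii) Identifiability fails if the whole initialization has an everywhere positive density. It also fails after passing to GMT-GL, when only the final shift is fixed, the vocabulary is larger than the width $d\ge3$, and the total value dimension is at least $d$ (Theorem~\ref{thm:limits}).

\section{Related work}
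The graphs we study are those of \cite{gmt}, where they are shown to encode weights faithfully up to symmetry. Dayan, Eitan and Maron \cite{dayan} prove universality of weight-space networks in general position. Konda \cite{konda} studies which weights of a decoder compute the same function. These results do not address which histories produce the same weights.

Training data have been reconstructed from stationarity conditions \cite{haim,shen}, and provably at infinite width when the initial weights are known \cite{loo}. Data order leaves measurable traces in language models \cite{kuditipudi,sweeney}. Work on data forging asks whether another minibatch can reproduce an update from a given checkpoint \cite{thudi,baluta,dixit}. In our setting the starting point is hidden, no intermediate checkpoint is available, and the data may far outnumber the parameters. Different orderings can give identical weights in specially constructed examples \cite{wang}.

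Nikolaou et al.\ \cite{nikolaou} use analyticity to show that language models are almost surely injective in their prompts. In \cite{noise}, learning rate zero serves as a witness that excludes all but countably many rates. Those arguments compare two analytic functions at the same parameter. We also work at learning rate zero in the end, but we compare the \emph{images} of two maps, so the identity theorem does not apply. Our main tools are Ax's theorem \cite{ax} and the classical fact that a real curve has an even number of half-branches at each point. Propagating information along real arcs is an idea from \cite{sullivan,kurdyka}.

\section{Method}

\subsection{Weight Space and Training Recipes}\label{sec:setup}

\textbf{The model.} We use the pre-normalization decoder of \cite{gmt}, with a causal mask and a learned position embedding $P$ added to the token embedding $E$. It has $L\ge1$ blocks, $H$ heads of value dimension $d_v$, width $d\ge2$, and $V\ge2$ tokens. A normalization layer computes $\gamma\odot n(x)+\beta$, where
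\[
n(x)=\frac{Cx}{\sqrt{\|Cx\|^2/d+\epsilon_0}},\qquad \epsilon_0>0,
\]
and $C$ is the orthogonal projection onto $\one^\perp$. The activation $\phi$ is $\tanh$, SiLU, or the $\tanh$ form of GELU. In each case $\phi(0)=0$ and $\phi'(0)\ne0$.

Write $\theta=(\vartheta,F)\in\W$, where $F\in\R^{d\times V}$ is the untied unembedding. A \emph{context} $c$ is a nonempty token sequence within the context window. Let $x(c)$ be the residual vector at its last position after block $L$. The logits are
\[
z(c)=F^\top h(c),\qquad h(c)=\gamma^f\odot n(x(c))+\beta^f .
\]
The \emph{tensors} of the model are $E,P,F$, each normalization scale and shift, and the matrices $W^q,W^k,W^v,W^O,W^1,W^2$ of each block, with heads concatenated.

\textbf{Symmetries and graphs.} The group $\G$ of \cite{gmt} consists of permutations of tokens, residual coordinates, heads and hidden neurons, and invertible changes of basis in each query--key and value--output pair. Its finite subgroup $\tilde\G$ allows only permutations. GMT-GL is constant on $\G$-orbits, up to isomorphism. Two GMT-P graphs are isomorphic exactly when the weights lie in one $\tilde\G$-orbit \cite[Theorem 2]{gmt}. To include $P$, we add one node per position, labeled by that position and joined to the first residual layer. Every isomorphism fixes these nodes, so both statements continue to hold.

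\textbf{Initialization.} Choose any set of normalization tensors that contains $\beta^f$, and call them \emph{fixed}. Let $\I\subset\W$ be the affine subspace on which they take their standard values $\gamma=\one$ and $\beta=0$. The initialization is drawn from an arbitrary density on $\I$. The usual practice fixes all normalization tensors.

\textbf{Training.} A \emph{batch} is a probability distribution on pairs of a context and a next token. We write it as a set of \emph{examples} $(c_i,\omega_i,y_i)$, with distinct contexts $c_i$, weights $\omega_i>0$ summing to one, and target distributions $y_i$. For a minibatch of equal-length sequences, it determines the sequences and their relative multiplicities. The cross-entropy gradient is
\[
g=\sum_i\omega_i\,Dz(c_i)^\top\bigl(\softmax z(c_i)-y_i\bigr).
\]
A map is \emph{Nash} if it is real analytic and semialgebraic. Compositions of polynomials, divisions by positive quantities, and square roots of positive quantities are Nash.

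\begin{definition}[Recipe]
A \emph{recipe} $R$ consists of $T\ge1$ batches and an update rule
\[
\theta_t=\theta_{t-1}-\eta\bigl(\Lambda_t\theta_{t-1}+U_t(\eta;g_1,\dots,g_t)\bigr),
\]
where $g_t$ is the gradient of batch $t$ at $\theta_{t-1}$ and $\eta$ is the base learning rate. We require:
\begin{itemize}
\item[(R1)] $U_t$ is Nash on $\R\times\W^t$, and bounded when $\eta$ ranges over a bounded set. The weight decay $\Lambda_t$ is a nonnegative scalar on each tensor.
\item[(R2)] $U_t(0;\cdot)$ is odd and treats each tensor separately. Write its derivative at zero as $\sum_{s\le t}A_{ts}g_s$. On each tensor, $A_{ts}$ is a nonnegative scalar or, for a matrix, left or right multiplication by a positive semidefinite matrix of rank at least two.
\item[(R3)] Say that step $t$ \emph{trains} a tensor if $A_{tt}$ is nonzero on it. Call $\gamma^f$ and all matrices $W^v,W^O,W^1,W^2$ \emph{marked}. Step $1$ trains $\beta^f$, and every step trains a marked tensor.
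\end{itemize}
The \emph{record} of $R$ is the ordered list of its batches, together with the set of marked tensors trained at each step. We write $\Phi_R(\theta_0,\eta)=\theta_T$.
\end{definition}
We always take $\eta$ in the open interval $J\ni0$ on which every $1-\eta\Lambda_t$ is positive, for the recipes being compared.

\textbf{Examples.} Throughout, \emph{Adam} \cite{adam} means
\[
U_t=\rho_t\,\hat m_t\big/\sqrt{\hat v_t+\epsilon},\qquad \rho_t>0,\quad\epsilon>0,
\]
where $\hat m_t$ and $\hat v_t$ are the usual moment estimates, with decay rates in $[0,1)$ and $(0,1)$ respectively. This gives a recipe for every schedule $\rho_t$, including constant and cosine schedules. We may add decoupled weight decay, restart the optimizer, or freeze tensors, provided that (R3) holds.

A later stage may also use merged LoRA \cite{lora}. Here $W=W_{\rm base}+XY$, where $X$ starts at a given $X_0$ of rank at least two, $Y$ starts at zero, and both factors are trained by Adam. The induced update of $W$ satisfies (R1). At $\eta=0$ it is $X_0$ times the Adam update for the gradients $X_0^\top g_s$, so $A_{ts}$ is a nonnegative multiple of $X_0X_0^\top$.

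The recipes of these kinds whose numerical parameters are algebraic numbers form a countable family. It contains runs of every length on every corpus.

\subsection{Identifiability of the Training Record}

\begin{theorem}[Different records give different checkpoints]\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $R$ and $R'$ be recipes with different records. For all but finitely many $\eta\in J$, and for Lebesgue-almost every $\theta\in\I$,
\[
\Phi_R(\theta,\eta)\ne\Phi_{R'}(\theta',\eta)\qquad\text{for every }\theta'\in\I .
\]
\end{theorem}
The proof is in Appendix~\ref{app:main}. The recipes may differ in length, schedule and optimizer. The learning rate need not be small, and training need not converge. The second initialization may be chosen after seeing the checkpoint. Thus, if one token of the corpus is changed, or two distinct batches are swapped, then almost surely no initialization in $\I$ reproduces the weights.

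\section{Consequences for Auditing}

\subsection{Training Data and Fine-tuning from GMT-P}

\begin{theorem}[GMT-P determines the record]\label{thm:audit}
Let $\mathcal R$ be a countable family of recipes. Suppose that the initialization has a density on $\I$, and that $\eta$ is known and lies outside a countable set depending on $\mathcal R$.
\begin{itemize}
\item[(a)] There is a function of the isomorphism class of the final GMT-P graph which, for every $R\in\mathcal R$, almost surely returns the record of $R$ up to one permutation of the vocabulary.
\item[(b)] Take a finite subfamily, a label of the record that is invariant under vocabulary permutations, and $\delta>0$. Some message-passing network on GMT-P, with sum aggregation and an edge readout, predicts this label with probability at least $1-\delta$ for each recipe in the subfamily. The guarantee persists under sufficiently small perturbations of the weights.
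\item[(c)] Consider a further recipe with a LoRA stage whose initial factors $X_0$ are secret, drawn independently of the initialization from a density. Suppose that its record is not a relabeling of a record in $\mathcal R$. After excluding countably many more rates, its GMT-P graph is almost surely not isomorphic to that of any checkpoint reachable by $\mathcal R$ from $\I$.
\end{itemize}
\end{theorem}
We prove this in Appendix~\ref{app:audit}. The vocabulary permutation is unavoidable, since a relabeled run gives an isomorphic graph. Part (a) settles the identifiability question behind the three tasks of \cite{gmt} in our setting. The record contains the training text, any fine-tuning steps, and the marked matrices those steps trained. If query, key and value are adapted as one fused matrix, as in \cite{gmt}, it locates every adapted matrix.

\subsection{When the Record Is Lost}

\begin{theorem}[Limits of identifiability]\label{thm:limits}\leavevmode
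\begin{itemize}
\item[(a)] Suppose instead that the initialization has an everywhere positive density on all of $\W$. Then, for every $\eta\in J$, the checkpoint laws of any two recipes are mutually absolutely continuous. No test separates them with zero error.
\item[(b)] Suppose that $\beta^f$ is the only fixed tensor, that $V>d\ge3$, and that $Hd_v\ge d$. Let $R$ consist of at least two Adam steps on all tensors, on any batches. Let $R_\mu$ extend $R$ by a fixed nonempty sequence of further steps whose maps $U_t$ are multiplied by $\mu>0$. Neither recipe uses weight decay. For all but finitely many $\eta$, and every initial density on $\I$, the total variation distance between the laws of the $\G$-orbits of the two checkpoints tends to zero as $\mu\to0$.
\end{itemize}
\end{theorem}
The proof is in Appendix~\ref{app:limits}. To compare the two graphs, apply Theorem~\ref{thm:audit} to the family $\{R,R_1,R_{1/2},R_{1/3},\dots\}$. At a generic rate, GMT-P distinguishes $R$ from every $R_{1/k}$ with zero error. Under equal priors, the best accuracy attainable from GMT-GL tends to $1/2$. The basis inside an attention head does not affect the model's function, but it carries information about the model's history.

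\section{Conclusions}
For smooth transformers trained with bounded Nash updates at a known generic rate, the exact final weights determine the training record within any countable family of recipes. The initialization need not be known. This rests on a fixed normalization vector, and it survives the permutation symmetries of the model. It need not survive the general-linear symmetries.

\textbf{Limitations and future work.} We give no bound on the precision or computation needed for decoding. A floating-point checkpoint cannot determine an arbitrarily long record. We do not cover unbounded updates such as plain SGD, Adam with $\epsilon$ only outside the square root, ReLU, or dropout. In particular, the experimental populations of \cite{gmt} are not literally instances of our model. With secret continuous LoRA factors we prove detection, but not recovery. We leave open an unknown continuous base rate, and Theorem~\ref{thm:limits}(b) when all normalization tensors start at fixed values.

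\appendix
\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\textbf{Proof overview.} Suppose that the two recipes share checkpoints on an open set of initializations and rates. Lemmas~\ref{lem:rigid} and~\ref{lem:transfer} show that they then share checkpoints near $\eta=0$, even after certain constants are added inside their exponentials. Lemma~\ref{lem:kernel} separates the contributions of different contexts. Lemma~\ref{lem:first} records what sharing a checkpoint means to first order in $\eta$. Lemma~\ref{lem:free} shows that the permitted constants move the predictions of all examples of one run independently. Lemma~\ref{lem:match} uses this freedom to pair the examples of the two runs. We then read off their order, weights and targets.

\textbf{Notation and conventions.} Primes refer to $R'$. We identify $\I$ with the space of its free coordinates, and $\pi:\W\to\I$ is the projection onto them. We use standard facts on semialgebraic dimension and Puiseux expansions \cite{bcr}, and the following two theorems.

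\emph{Ax's theorem} \cite[Theorem 3]{ax}. Let $b_1,\dots,b_m$ be analytic on a connected open subset of $\R^k$, with no nontrivial rational combination constant. Then $\R(b,e^b)$ has transcendence degree at least $m+\operatorname{rank}Db$ over $\R$.

A function algebraic over a field of functions has its differential in the span of their differentials. So adjoining the coordinates $x$ raises the bound to $m+k$. Consequently,
\begin{equation}\label{eq:ax}
\text{every semialgebraic set containing all points }(x,b(x),e^{b(x)})\text{ has dimension}\ge m+k .
\end{equation}

\emph{Wilkie's theorem} \cite{wilkie}. The real field with exponentiation is o-minimal. In particular, a set definable in it is null or has interior, and a null definable subset of $\R$ is finite.

By (R1),
\begin{equation}\label{eq:bounded}
\Phi_R(\theta,\eta)=\Bigl(\prod_t(1-\eta\Lambda_t)\Bigr)\theta+O(\eta),
\end{equation}
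uniformly in $\theta$, for $\eta$ in a compact subset of $J$. Scaling the remainder to zero is a proper homotopy. Thus $\pi\Phi_R(\cdot,\eta):\I\to\I$ is proper of degree one, and so it is onto. By Sard's theorem and analyticity it is nonsingular almost everywhere. Hence preimages of null sets are null.

A \emph{collision} is an analytic map $\theta':\mathcal U\to\I$, on a nonempty connected open set $\mathcal U\subset\I\times J$, such that
\[
\Phi_R(\theta,\eta)=\Phi_{R'}(\theta'(\theta,\eta),\eta).
\]
Our main task is to show that a collision forces equal records.

\subsubsection{Extending a collision}

\begin{lemma}\label{lem:rigid}
Let $M\subset\R^k$ be open, convex and semialgebraic. Let $\Psi,\Psi':M\to M\times\R^q$ be Nash maps whose $M$-components are proper and have odd degree. If $\Psi^{-1}(\Psi'(M))$ has nonempty interior, then $\Psi(M)\subset\Psi'(M)$.
\end{lemma}
\begin{proof}
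The $M$-components are onto, hence nonsingular off a set of dimension less than $k$. Therefore preimages of semialgebraic sets of dimension less than $k$ have dimension less than $k$. For $\Theta,\Xi\in\{\Psi,\Psi'\}$ put
\[
N_{\Theta,\Xi}(x)=\#\,\Theta^{-1}(\Xi(x)).
\]
This is finite when the $M$-component of $\Xi(x)$ is a regular value of that of $\Theta$. By semialgebraicity, all four functions are finite and locally constant off the zero set $Z$ of some nonzero polynomial.

\emph{Each has constant parity on $M\setminus Z$.} Join two points of $M\setminus Z$ by a segment $x_s$. It meets $Z$ finitely often. Let $s_0$ be one such parameter. On either side of $s_0$, the points of $\Theta^{-1}(\Xi(x_s))$ form finitely many semialgebraic half-branches. By properness they stay in a compact subset of $M$. Each therefore has a Puiseux parametrization
\[
s=s_0\pm\tau^e,\qquad x=x(\tau),\qquad \tau>0,
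\]
with $x(\tau)$ analytic at $0$ and $e$ minimal. The identity $\Theta(x(\tau))=\Xi(x_{s_0\pm\tau^e})$ is analytic, so it also holds for $\tau<0$. This gives a second half-branch. If $e$ is odd, it lies on the other side of $s_0$. If $e$ is even, it differs from the first by minimality of $e$. The half-branches are thus paired, and the counts on the two sides have the same parity.

\emph{The parity of $N_{\Psi,\Psi}$ is odd.} Take a regular value of the $M$-component of $\Psi$ outside the image of $Z$. Its preimage has odd size, avoids $Z$, and is a disjoint union of fibers of $\Psi$. One of these fibers is odd. The same argument applies to $N_{\Psi',\Psi'}$.

By hypothesis we can choose $x\notin Z$ with $\Psi(x)\in\Psi'(M)\setminus\Psi'(Z)$. Then $N_{\Psi',\Psi}(x)$ is a value of $N_{\Psi',\Psi'}$ off $Z$, so it is odd. Hence $N_{\Psi',\Psi}$ is odd, and in particular nonzero, on the dense set $M\setminus Z$. Since $\Psi'(M)$ is closed in $M\times\R^q$, the claim follows.
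\end{proof}

\textbf{Formal runs.} Each evaluation of an exponential during training is a \emph{slot}. The \emph{internal} slots occur in attention and in $\phi$. Each example also has \emph{logit} slots, with arguments $z_v-z_V$ for $v<V$. We regard these as one element of $\R^V/\R\one$. Backpropagation reuses the same exponentials, and all other operations are Nash.

Replace the value of each slot $\sigma$ by a variable $u_\sigma>0$, in both the forward and the backward pass. We call the result a \emph{formal run}. Its endpoint $\Phi(\theta,\eta,u)$ and its slot arguments $a_\sigma(\theta,\eta,u)$ are Nash. Each $a_\sigma$ involves only the variables of earlier slots. Estimate \eqref{eq:bounded} holds uniformly in $u$. The actual run is the case $u_\sigma=e^{a_\sigma}$. For constants $\ell_\sigma$, the \emph{$\ell$-shifted run} is the case $u_\sigma=e^{a_\sigma+\ell_\sigma}$.

Now fix a collision. Let $\Delta=\det\partial_{\theta'}\pi\Phi'(\theta',\eta,u')$, where $u'$ is held fixed in the derivative. Along actual runs of $R'$, this is an analytic function of $(\theta',\eta)$ that equals $1$ at $\eta=0$. The map $(\theta,\eta)\mapsto(\theta',\eta)$ is nonsingular almost everywhere, because $(\pi\Phi_R,\eta)$ factors through it. We may therefore shrink $\mathcal U$ so that $\Delta\ne0$ along the collision.

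The actual slot arguments of both runs are analytic functions on $\mathcal U$. Choose among them a maximal family $b_1,\dots,b_m$ that is rationally independent modulo constants. Then $a_\sigma=\sum_jq_{\sigma j}b_j+\kappa_\sigma$, with rational $q_{\sigma j}$ and real $\kappa_\sigma$. Letting $b$ range over $\R^m$ in these formulas defines an affine space $\A$, with one coordinate for each slot of either run. Let $\Ls$ be its direction space. We parametrize $\exp\A$ by the Nash map
\[
u_\sigma=e^{\kappa_\sigma}\prod_j\xi_j^{q_{\sigma j}},\qquad\xi\in\R_{>0}^m,
\]
and put $M=\I\times J\times\R_{>0}^m$. The \emph{actual points} of $M$ are $(\theta,\eta,e^{b(\theta,\eta)})$ for $(\theta,\eta)\in\mathcal U$.

\begin{lemma}\label{lem:transfer}\leavevmode
\begin{itemize}
\item[(a)] Every semialgebraic subset of $M$ containing the actual points has interior. In particular, a Nash function on $M$ that vanishes at the actual points is zero.
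\item[(b)] Let $\theta_*\in\I$ and $\ell\in\Ls$. For $(\theta,\eta)$ near $(\theta_*,0)$ there is an analytic choice of $\theta'\in\I$ such that the $\ell$-shifted runs of $R$ from $\theta$ and of $R'$ from $\theta'$ have the same endpoint. Their joint vector of slot arguments lies in $\A$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\A=\{(a,a'):Ba=B'a'+\kappa\}$, and define maps on $M$ by
\begin{align*}
\Psi&=(\pi\Phi,\eta,\xi;\ \Phi,\ Ba),&
\Psi'&=(\pi\Phi',\eta,\xi;\ \Phi',\ B'a'+\kappa).
\end{align*}
Let $Y$ be the semialgebraic set of $(\theta,\eta,\xi,\theta')$ with $\Psi(\theta,\eta,\xi)=\Psi'(\theta',\eta,\xi)$ and $\Delta\ne0$. It contains a point over each actual point. Its fibers over $M$ are discrete, hence finite.

(a) Let $X\subset M$ be semialgebraic and contain the actual points. Let $Y_X$ be the part of $Y$ over $X$. Evaluating the formal arguments of the slots $b_j$ gives a semialgebraic map from $Y_X$ whose image contains every actual $(\theta,\eta,b,e^b)$. By \eqref{eq:ax}, $\dim X\ge\dim Y_X\ge\dim M$.

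(b) By (a), the projection of $Y$ to $M$ has interior. By \eqref{eq:bounded}, the $M$-components of $\Psi$ and $\Psi'$ are proper of degree one. So Lemma~\ref{lem:rigid} applies. For every $\theta$, $\eta$ and $v\in\A$, it gives a $\theta'$ for which the formal runs with slot values $e^v$ have the same endpoint and have their argument vector in $\A$.

By \eqref{eq:bounded}, $\theta'=\theta+O(\eta)$ locally uniformly. For small $\eta$, the point $\theta'$ is therefore the unique nearby solution of $\pi\Phi'=\pi\Phi$, and it is analytic in $(\theta,\eta,v)$. Let $\alpha(\theta,\eta,v)\in\A$ be the argument vector. We must solve
\[
v=\alpha(\theta,\eta,v)+\ell,\qquad v\in\A .
\]
At $\eta=0$ we have $\theta'=\theta$, so each coordinate of $\alpha$ depends only on earlier coordinates of $v$. Iterating $v\mapsto\alpha+\ell$ inside $\A$ then reaches a solution in finitely many steps. The derivative $\partial_v\alpha:\Ls\to\Ls$ is nilpotent there. The implicit function theorem finishes the proof.
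\end{proof}

\subsubsection{Separating contexts}

For $f\in\R^d$ put $k_c=\nabla_\vartheta(f\cdot h(c))$. The gradient includes the fixed tensors, and it is evaluated at points of $\I$. For a linear map $A$ that treats each tensor separately, put
\[
K(c_0,A,c)=k_{c_0}^\top A\,k_c .
\]
This is a function of $(\vartheta,f)$.

A \emph{test} is a functional $Q(A)=b^\top Ab$, where $b$ is supported on one marked tensor. On $\gamma^f$, we take $b\in\one^\perp$. On a matrix, $b$ has rank one, and its factor on the residual-stream side lies in $\one^\perp$. A positive semidefinite matrix of rank at least two does not vanish on $\one^\perp$. So (R2) gives $Q(A_{ts})\ge0$ for all tests. Moreover, step $t$ trains a marked tensor exactly when $Q(A_{tt})>0$ for some test on that tensor.

\begin{lemma}\label{lem:kernel}\leavevmode
\begin{itemize}
\item[(a)] The functions $h(c)$ on $\I$, for distinct contexts $c$, are linearly independent.
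\item[(b)] If $\sum_cK(c_0,A_c,c)\equiv0$, then $Q(A_c)=0$ for every context $c$ and every test $Q$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Distinct square roots.} Multiply the last block's $W^2$ by a variable $\kappa$. Then $x(c)$ is affine in $\kappa$, and $\Pi_c(\kappa)=\|Cx(c)\|^2/d+\epsilon_0$ is a positive polynomial. We claim that, for generic weights, the $\Pi_c$ are quadratic and pairwise nonproportional. By analyticity one example for each pair suffices.

Take $e\in\one^\perp$ with $\|e\|^2=d$. Then $n(se)=\nu(s)e$, where $\nu(s)=s/\sqrt{s^2+\epsilon_0}$. Use standard normalization values, token embeddings $\alpha_ve$, and position embeddings $\zeta_ie$. Give the first block's $W^v$ and the last block's $W^1$ the first column $e/d$. Give the corresponding $W^O$ and $W^2$ the first row $e^\top$. Set all other entries of the block matrices to zero. For a context of length $k$,
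\[
\Pi_c=\bigl(x_c+\kappa\,\phi(\nu(x_c))\bigr)^2+\epsilon_0,\qquad
x_c=\alpha_{c_k}+\zeta_k+\frac1k\sum_{i\le k}\nu(\alpha_{c_i}+\zeta_i).
\]
Generically this is quadratic with minimum $\epsilon_0$. So if $\Pi_c$ and $\Pi_{c'}$ were always proportional, they would be equal, and $x_c\equiv\pm x_{c'}$. The derivative $\partial x_c/\partial\zeta_i$ is positive for $i\le k$ and zero otherwise. Hence the sign is $+$ and the lengths agree. Then $\nu'(\alpha_{c_i}+\zeta_i)\equiv\nu'(\alpha_{c'_i}+\zeta_i)$ for each $i$, so $c=c'$. This proves the claim.

Generically the $\Pi_c$ are thus distinct irreducibles of $\R[\kappa]$. Square roots of polynomials with nonproportional squarefree parts are linearly independent over $\R(\kappa)$. On $\I$ we have $h(c)=\gamma^f\odot Cx(c)/\sqrt{\Pi_c}$, which gives (a).

For (b), the $\beta^f$-component of $k_c$ is $f$. Every other component is $\Pi_c^{-3/2}$ times a polynomial in $\kappa$. For $c\ne c_0$, the contribution of these other components to $K(c_0,A_c,c)$ lies in $\R(\kappa)\sqrt{\Pi_{c_0}\Pi_c}$. All remaining contributions to the sum lie in $\R(\kappa)$. So each contribution of the first kind vanishes, for generic weights and hence for all. Each term with $c\ne c_0$ is therefore independent of $\vartheta$. Since the sum is zero, so is the term with $c=c_0$.

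\emph{Extracting the tests.} It remains to show that $Q(A)=0$ whenever $K(c_0,A,c)$ is independent of $\vartheta$. Use standard normalization values and $P=0$, and give every token the embedding $x$. Set all block matrices to zero except one matrix $Z$. Every residual branch then vanishes identically in its input. Put $n=n(x)$ and $\delta=Dn(x)^\top f$. Only one component of $k_c$ depends on $Z$. It lies in the same block as $Z$, and it is the same for every context:
\[
\begin{array}{c|cccc}
Z&W^O&W^v&W^2&W^1\\\hline
\text{component}&W^v&W^O&W^1&W^2\\
\text{value }b&n(Z\delta)^\top&(Z^\top n)\delta^\top&\phi'(0)\,n(Z\delta)^\top&\phi(Z^\top n)\delta^\top
\end{array}
\]
Comparing with $Z=0$ gives $b^\top Ab=0$. Here $n$ ranges over a neighborhood of zero in $\one^\perp$, and $\delta$ ranges independently over $\one^\perp$. As $Z$ varies, we obtain every matrix test up to scale.

Finally take $Z=0$ and $f=\one$, so that $\delta=0$. Then $k_c$ has component $n$ on $\gamma^f$, component $\one$ on $\beta^f$, and no others. Comparing with $x=0$ gives the tests on $\gamma^f$.
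\end{proof}

\subsubsection{Matching the two runs}

Let $\Ls_0\subset\Ls$ be the subspace on which all internal coordinates of both runs vanish. A run shifted by an element of $\Ls_0$ evaluates the true network and adds a constant to the logits of each example.

Index the examples of $R$ by $i$ or $m$, and let $t(i)$ be the step containing $i$. For $\ell\in\Ls_0$, let $\ell_i$ be its logit coordinates at $i$, and put $p_i=\softmax\ell_i$. For $r\in\R^V$ define
\[
\Omega_{t,s}=\sum_{\tau\ge\max(t,s)}A_{\tau s},\qquad
G_t=\sum_m\omega_m\,r\cdot(p_m-y_m)\;\Omega_{t,t(m)}\,k_{c_m}.
\]
Use the same notation, with primes, for $R'$.

\begin{lemma}\label{lem:first}
The following hold for all $\vartheta$ occurring in $\I$, all $f$ and $r$, and all $\ell\in\Ls_0$.
\begin{itemize}
\item[(a)] $G_1$ and $G'_1$ have the same $\beta^f$-component.
\item[(b)] Suppose that vectors $q_i,q'_j\perp\one$ in $\R^V$ satisfy $\sum_iq_i\cdot\ell_i=\sum_jq'_j\cdot\ell'_j$ throughout $\Ls_0$. Then
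\begin{gather}
\sum_{i:\,c_i=c}q_i=\sum_{j:\,c'_j=c}q'_j\qquad\text{for every context }c,\label{eq:zero}\\
\sum_i(r\cdot q_i)\,k_{c_i}\cdot G_{t(i)}=\sum_j(r\cdot q'_j)\,k_{c'_j}\cdot G'_{t'(j)}.\label{eq:first}
\end{gather}
\end{itemize}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:transfer}(b), with zero shift and $\eta=0$, shows that the vector of true slot arguments at any $\theta\in\I$ lies in $\A$. The internal arguments do not depend on $F$. Subtracting the vector at $(\vartheta,0)$ shows that the vector $z(\theta)$ of all logits lies in $\Ls_0$. Substitute it into the relation in (b), with $F=fr^\top$. Lemma~\ref{lem:kernel}(a) then gives \eqref{eq:zero}.

Now fix $\theta$ and use the shift $\ell-z(\theta)\in\Ls_0$. At $\eta=0$, example $i$ has prediction $p_i$. With the resulting gradients, put
\[
S_t=\sum_{\tau\ge t}\bigl(\Lambda_\tau\theta+U_\tau(0;g_1,\dots,g_\tau)\bigr).
\]
The two runs have the same endpoint $\theta-\eta S_1+O(\eta^2)$. Therefore
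\begin{equation}\label{eq:states}
\theta_{t-1}=\theta+\eta(S_t-S_1)+O(\eta^2),\qquad
\theta'_{t-1}=\theta+\eta(S'_t-S_1)+O(\eta^2).
\end{equation}
Take $F=\kappa fr^\top$. The $\vartheta$-components of the gradients are linear in $\kappa$, and the $F$-components do not depend on $\kappa$. By (R2), the $F$-component of $S_t$ is affine in $\kappa$, and
\begin{equation}\label{eq:odd}
S_t^\vartheta=(\text{a term independent of }\kappa)+\kappa G_t+O(\kappa^3).
\end{equation}
Both runs start with $\beta^f=0$. So $S_1$ and $S'_1$ have equal $\beta^f$-components, and (a) follows.

The functional $\sum q_i\cdot\ell_i-\sum q'_j\cdot\ell'_j$ vanishes on $\Ls_0$. On $\A$ it therefore equals a constant plus a fixed linear combination of internal coordinates. Apply this identity to the slot arguments of the shifted runs, which lie in $\A$. Differentiate at $\eta=0$ using \eqref{eq:states}, and take the coefficient of $\kappa^2$.

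An internal argument depends only on the $\vartheta$-part of the current weights, so it contributes nothing, by \eqref{eq:odd}. The term $q_i\cdot z(c_i)$ contributes $(r\cdot q_i)\,k_{c_i}\cdot(G_{t(i)}-G_1)$. The term $q'_j\cdot z(c'_j)$ contributes $(r\cdot q'_j)\,k_{c'_j}\cdot(G'_{t'(j)}-G_1)$. The terms containing the subtracted $G_1$ cancel by \eqref{eq:zero}, leaving \eqref{eq:first}.
\end{proof}

The conclusions of Lemma~\ref{lem:first} are symmetric in the two runs, and so is everything we deduce from them.

\begin{lemma}\label{lem:free}
The map $\ell\mapsto(\ell_i)_i$ from $\Ls_0$ to $\prod_i\R^V/\R\one$ is onto. The same holds for $R'$.
\end{lemma}
\begin{proof}
Otherwise there is a nontrivial relation $\sum_iq_i\cdot\ell_i=0$ on $\Ls_0$. Choose one whose latest step $t$ is as early as possible. Contexts within a batch are distinct, so \eqref{eq:zero} excludes $t=1$. By minimality, the $p_m$ with $t(m)<t$ vary independently over the open simplex.

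Equations \eqref{eq:zero} and \eqref{eq:first} give
\[
\sum_i(r\cdot q_i)\,k_{c_i}\cdot(G_1-G_{t(i)})=0 .
\]
The difference $G_1-G_s$ involves only examples from steps before $s$. Fix $m$ with $t(m)=t-1$, and vary $p_m$ while keeping the other predictions before step $t$ fixed. For $r\notin\R\one$ we obtain
\[
\sum_{i:\,t(i)=t}(r\cdot q_i)\,K(c_m,A_{t-1,t-1},c_i)\equiv0 ,
\]
where we used that $A_{t-1,t-1}$ is symmetric. Some test is positive on $A_{t-1,t-1}$, by (R3). Lemma~\ref{lem:kernel}(b) gives $r\cdot q_i=0$ for all $i$ in step $t$. Thus these $q_i$ vanish, a contradiction.
\end{proof}

Call an example $i$ of $R$ and an example $j$ of $R'$ \emph{matched} if $\ell_i=\ell'_j$ throughout $\Ls_0$. By Lemma~\ref{lem:free}, each example has at most one match. By \eqref{eq:zero}, matched examples have the same context.

\begin{lemma}\label{lem:match}
Let $\alpha_i,\alpha'_j$ be real numbers such that $\sum_i\alpha_ip_i-\sum_j\alpha'_jp'_j$ is constant on $\Ls_0$. Then every $i$ with $\alpha_i\ne0$ is matched.
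\end{lemma}
\begin{proof}
Consider the finitely many hyperplanes of $\Ls_0$ on which two logits of one example agree. Replace $\ell$ by $s\ell$ and let $s\to\infty$. Off these hyperplanes,
\[
\sum_i\alpha_i\,e_{\arg\max\ell_i}-\sum_j\alpha'_j\,e_{\arg\max\ell'_j}
\]
is constant, where the $e_v$ are the coordinate vectors.

Fix $i$ with $\alpha_i\ne0$, and tokens $v\ne w$. By Lemma~\ref{lem:free}, the hyperplane $\ell_{iv}=\ell_{iw}$ has a relatively open part on which these two logits exceed the other logits of $i$. Cross it there, at a point on no other hyperplane. The $i$th term jumps. By Lemma~\ref{lem:free}, no other example of $R$ defines this hyperplane. So an example $j$ of $R'$ does:
\[
\ell_{iv}-\ell_{iw}=\lambda(\ell'_{jv'}-\ell'_{jw'})\quad\text{on }\Ls_0 .
\]
By \eqref{eq:zero}, $e_v-e_w=\lambda(e_{v'}-e_{w'})$. Hence $\ell_{iv}-\ell_{iw}=\ell'_{jv}-\ell'_{jw}$ for some $j=j(v,w)$.

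For three distinct tokens, add the three such identities around the triangle. The left sides cancel. Lemma~\ref{lem:free} for $R'$ then forces the three indices $j$ to agree. So $j$ does not depend on the pair, and $\ell_i=\ell'_j$.
\end{proof}

\textbf{A collision forces equal records.} We recover the parts of the record in turn.

\emph{(1) The first batch.} Let $\lambda_s$ be the scalar by which $\Omega_{1,s}$ acts on $\beta^f$. Then $\lambda_1>0$ by (R2) and (R3). Lemma~\ref{lem:first}(a) says that
\[
\sum_i\omega_i\lambda_{t(i)}(p_i-y_i)=\sum_j\omega'_j\lambda'_{t'(j)}(p'_j-y'_j).
\]
By Lemma~\ref{lem:match}, every example of step $1$ is matched.

\emph{(2) All contexts.} Let $i$ be matched to $j$. Apply \eqref{eq:first} with $q_i=q'_j=q\ne0$ and all other coefficients zero. Cancel the factor $r\cdot q$ from this polynomial identity in $r$. We get
\begin{equation}\label{eq:master}
\sum_m\omega_mK(c_i,\Omega_{t(i),t(m)},c_m)(p_m-y_m)
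=\sum_{m'}\omega'_{m'}K(c_i,\Omega'_{t'(j),t'(m')},c'_{m'})(p'_{m'}-y'_{m'}).
\end{equation}
Take $t(i)=1$. For each $s$, some test has $Q(\Omega_{1,s})\ge Q(A_{ss})>0$. By Lemma~\ref{lem:kernel}(b), the coefficient of any given $p_m$ is therefore nonzero at some $(\vartheta,f)$. By Lemma~\ref{lem:match}, every $m$ is matched. By symmetry, the matching is a bijection. We use it to identify the two index sets, so that $c_m=c'_m$ and $p_m=p'_m$.

\emph{(3) The order.} The $p_m$ vary independently, so their coefficients in \eqref{eq:master} agree. Lemma~\ref{lem:kernel}(b) gives, for all $i$, $m$ and $Q$,
\begin{equation}\label{eq:order}
\omega_m\,Q(\Omega_{t(i),t(m)})=\omega'_m\,Q(\Omega'_{t'(i),t'(m)}).
\end{equation}
Fix $m$. If $t(i)\le t(m)$, the left side takes its maximum over $i$, for every $Q$. If $t(i)>t(m)$, the summand $A_{t(m),t(m)}$ is missing, and the left side is strictly smaller for some $Q$. The same holds on the right. Thus $t(i)\le t(m)$ exactly when $t'(i)\le t'(m)$. Batches are nonempty, so $t=t'$ and $T=T'$.

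\emph{(4) Weights and trained tensors.} Let $s=t(m)$. Subtract \eqref{eq:order} for an example $i$ of step $s+1$ from \eqref{eq:order} for an example $i$ of step $s$. If $s=T$, subtract nothing. This gives $\omega_mQ(A_{ss})=\omega'_mQ(A'_{ss})$. Summing over the batch gives $Q(A_{ss})=Q(A'_{ss})$. So step $s$ trains the same marked tensors in both runs. A test with $Q(A_{ss})>0$ then gives $\omega_m=\omega'_m$.

\emph{(5) Targets.} Equation \eqref{eq:master} now reduces to
\[
\sum_m\omega_mK(c_i,\Omega_{t(i),t(m)},c_m)(y_m-y'_m)\equiv0 .
\]
Apply Lemma~\ref{lem:kernel}(b) to each coordinate, and subtract consecutive steps as in (4). For every step $s$, context $c$ and test $Q$,
\[
\sum_{m:\ c_m=c,\ t(m)\le s}\omega_m\,Q(A_{s,t(m)})\,(y_m-y'_m)=0 .
\]
Suppose that the targets agree before step $s$. Then at most one term remains, and a test with $Q(A_{ss})>0$ shows that the targets agree at step $s$. By induction, the records are equal.

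\textbf{Conclusion of the proof.} Let the records differ, and put
\[
O=\{(\theta,\eta)\in\I\times J:\ \Phi_R(\theta,\eta)\in\Phi_{R'}(\I,\eta)\}.
\]
This set is definable in the real exponential field. Suppose that it has positive measure. The critical values of $(\theta',\eta)\mapsto(\pi\Phi_{R'},\eta)$ form a null set, and so does their preimage under $(\pi\Phi_R,\eta)$. Hence almost every point of $O$ has a witness $\theta'$ that is a regular point.

Countably many analytic local inverses cover the regular points. One of them, composed with $(\pi\Phi_R,\eta)$, supplies the witness on a set of positive measure. By the identity theorem, it does so on a connected open set. This is a collision, which is impossible.

So $O$ is null. By Fubini's theorem, the set of rates whose section of $O$ has interior is null. That set is definable, hence finite. All other sections are null. \hfill$\blacksquare$

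\subsection{Proof of Theorem~\ref{thm:audit}}\label{app:audit}

(a) An element $g\in\tilde\G$ acts on each tensor by permuting rows and columns. It is orthogonal, it preserves $\I$, and it preserves the loss once the tokens are relabeled. Let $gR'$ be the recipe with relabeled batches and update maps conjugated by $g$. It satisfies (R1)--(R3), its record is a relabeling of that of $R'$, and
\[
g\cdot\Phi_{R'}(\theta',\eta)=\Phi_{gR'}(g\cdot\theta',\eta).
\]
Exclude the exceptional rates of Theorem~\ref{thm:main} for the countably many pairs $(R,gR')$ with different records. Enumerate $\mathcal R$. Given a graph, return the record of the first recipe that can produce it from some point of $\I$. For a checkpoint of $R$, almost surely every such recipe has a relabeling of the record of $R$.

(b) We use a general-position argument, as in \cite{dayan}. Give each node an identifier consisting of its features and the sum of the matrix entries on its incident edges. The free coordinates of the checkpoint have a density, and the normalization nodes have unique features. So the identifiers are almost surely distinct. In that case the multiset of triples
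\[
(\text{source identifier},\ \text{target identifier},\ \text{edge features})
\]
determines the graph.

By (a) and inner regularity, we can choose for each recipe a compact set of checkpoints, of probability at least $1-\delta$, so that different labels give disjoint sets of multisets. By continuity, this remains true for small compact neighborhoods of these sets. Finitely many power sums determine a multiset of vectors of fixed size. Hence the label, on these neighborhoods, is a continuous function of finitely many sums over edges of polynomials in the triples. One round of message passing computes the identifiers. Approximating the continuous maps involved by MLPs gives the network.

(c) Include $X_0$ among the variables in the set $O$ for the pair formed by the LoRA recipe and $gR'$. The enlarged set is definable. For almost every $X_0$, its section is null by Theorem~\ref{thm:main}. By Fubini's theorem and definability, its section in $(\theta,X_0)$ is null for all but finitely many $\eta$. Take the union over $R'\in\mathcal R$ and $g\in\tilde\G$. \hfill$\blacksquare$

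\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

(a) By \eqref{eq:bounded}, the analytic map $\Phi_R(\cdot,\eta):\W\to\W$ is onto and nonsingular almost everywhere. Both images and preimages of null sets are null. Hence a set is null exactly when its preimage is, and the checkpoint law is equivalent to Lebesgue measure.

(b) Let $\chi\in\R^d$ act on the last block by multiplying column $k$ of $W^v$ by $e^{\chi_k}$ and row $k$ of $W^O$ by $e^{-\chi_k}$, for $k\le d$. This is an element of $\G$. Define
\[
\Xi_\mu(\theta,\chi)=\chi\cdot\Phi_{R_\mu}(\theta,\eta),\qquad \Phi_{R_0}=\Phi_R .
\]

\emph{Reduction to a rank statement.} Suppose that $\Xi_0:\I\times\R^d\to\W$ is nonsingular almost everywhere. Draw $\chi$ from an independent Gaussian. As $\mu\to0$, the maps $\Xi_\mu$ converge to $\Xi_0$ in $C^1$ on compact sets. For a continuous density supported in a small ball around a regular point, the change of variables formula shows that the image laws converge in total variation. Finite mixtures of such densities approximate any density in $L^1$. So the law of $\Xi_\mu$ converges to that of $\Xi_0$ in total variation. The action of $\chi$ does not change the $\G$-orbit, and the theorem follows.

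It is enough to show that $\det D\Xi_0$ at $\chi=0$ is not identically zero in $(\theta,\eta)$. Indeed, the rates at which it vanishes for all $\theta$ then form a null definable set, which is finite. Nonsingularity at $(\theta,\chi)$ does not depend on $\chi$.

\emph{Freeing the predictions.} Apply Appendix~\ref{app:main} to the trivial collision $R'=R$, $\theta'=\theta$. The determinant is a Nash function of $\theta$, $\eta$ and the slot values. The same function gives the determinant for a shifted run, because $du_\sigma=u_\sigma\,da_\sigma$ in both cases. By Lemma~\ref{lem:transfer}, it suffices to find one run, shifted by an element of $\Ls_0$, whose determinant is nonzero at arbitrarily small rates near some $\theta_*$. By Lemma~\ref{lem:free}, we may prescribe its predictions at $(\theta_*,0)$ freely. We give all examples of step $t$ the same prediction $p_t$.

\emph{The second-order term.} For small $\eta$, the checkpoints near $\theta_*$ form a graph $\beta^f=B(w,\eta)$ over their free coordinates $w$. We need the derivative of $\chi\mapsto B(\chi\cdot w,\eta)$ to have rank $d$ at $w=\theta_*$.

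Let $g_t^\beta$ be the $\beta^f$-component of the gradient of step $t$, viewed as a function of the weights. Let $D_t$ be the derivative of the total update $\sum_\tau U_\tau^\beta$ with respect to $g_t^\beta$. Define $S_t$ as in Lemma~\ref{lem:first}, evaluated at $w\in\I$. Then $\theta_{t-1}=w+\eta(S_t-S_1^\beta)+O(\eta^2)$, and so
\[
B(w,\eta)=-\eta S_1^\beta-\eta^2\sum_tD_t\,Dg_t^\beta\,[S_t-S_1^\beta]+O(\eta^3).
\]
The gradients of all tensors other than the last block's $W^v$ and $W^O$ are invariant under $\chi$. So only the components of $S_t$ on these two matrices can make the displayed terms depend on $\chi$.

Choose $\theta_*$ with standard normalization values, $P=0$, and a common token embedding $x$ with $n(x)\ne0$. Set all block matrices to zero except the last $W^v$, and put $\alpha=(W^v)^\top n(x)$. This vector is arbitrary, and $\chi$ multiplies $\alpha_k$ by $e^{\chi_k}$. Since $W^O=0$, the $W^v$-component contributes nothing. The gradient of $W^O$ at step $t$ is $\alpha\delta_t^\top$, where
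\[
\delta_t=Dn(x)^\top F(p_t-\bar y_t)
\]
and $\bar y_t$ is the mean target of the batch. A change $Z$ of $W^O$ changes $g_t^\beta$ to first order by $N_tZ^\top\alpha$, where
\[
N_t=M_t\,Dn(x),\qquad M_t=F(\diag p_t-p_tp_t^\top)F^\top .
\]
Let $m_{\tau i}$ and $v_{\tau i}$ be the Adam moments of the scalars $\delta_{1i},\dots,\delta_{\tau i}$. The $\chi$-dependent part of the coefficient of $\eta^2$ is $-\sum_{k\le d}\psi(e^{\chi_k}\alpha_k)$, where
\[
\psi(a)=\sum_{\tau=1}^T\sum_{i=1}^d
\frac{\rho_\tau m_{\tau i}\,a^2}{\sqrt{v_{\tau i}a^2+\epsilon}}
\Bigl(\sum_{t\le\tau}D_tN_t\Bigr)e_i .
\]

\emph{Choosing $F$ and the predictions.} We claim that the following hold for generic $(F,p_1,\dots,p_T)$:
\begin{itemize}
\item[(i)] all $m_{\tau i}$ are nonzero, and the $v_{\tau i}$ are pairwise distinct;
\item[(ii)] the ranges of $D_1N_1$ and $D_2N_2$ together span $\R^d$.
\end{itemize}
By analyticity, each condition needs only one example.

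For (i), take $F=fr^\top$ with $r\notin\R\one$. Choose $f$ so that the entries of $Dn(x)^\top f\in\one^\perp$ have distinct nonzero absolute values, which is possible since $d\ge3$. For generic predictions, this separates different $i$ at the same $\tau$. Also, $m_{\tau i}$ and $v_{\tau i}$ vary with $p_\tau$, while earlier moments do not. This gives the remaining conditions.

For (ii), take $F=\kappa[\,I_d\ \ 0\,]$ and let $\kappa\to0$. Each $D_t$ tends to a positive scalar. The range of $N_t$ is the hyperplane $M_t\one^\perp$, whose normal $M_t^{-1}\one$ is proportional to
\[
\Bigl(\frac1{p_{ti}}+\frac d{1-\sum_{j\le d}p_{tj}}\Bigr)_{i\le d}.
\]
Here we use $V>d$. Take $p_1$ uniform, and take $p_2$ with its first $d$ entries not all equal. The two hyperplanes differ, so (ii) holds for small $\kappa\ne0$.

By (i), the functions $a^2/\sqrt{v_{\tau i}a^2+\epsilon}$ and the constant function are linearly independent. So a covector that annihilates $a\psi'(a)$ for all $a$ annihilates every column of every $\sum_{t\le\tau}D_tN_t$. By (ii), it is zero. We can therefore choose $\alpha_1,\dots,\alpha_d$ so that the vectors $\alpha_k\psi'(\alpha_k)$ form a basis of $\R^d$. The derivative of $B$ in $\chi$ is then $\eta^2$ times an invertible matrix, plus $O(\eta^3)$. It has rank $d$ for all small $\eta\ne0$, as required. \hfill$\blacksquare$

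\end{document}
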